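# Model Order Selection in Linearly Structured CES Noise: A Sharp Condition on the Number of Noise Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider counting sources from $N$ snapshots of dimension $m$, with $m/N\to c$, in textured noise whose scatter matrix is unknown. Terreaux, Jay, Pascal and Ovarlez treat Toeplitz scatter matrices by whitening and eigenvalue thresholding. We replace the Toeplitz model by an arbitrary linear space of matrices, of dimension $d$. If $d=o(m^2)$, a closed-form estimator recovers the model order almost surely, down to the signal-to-noise ratio (SNR) required by ideal whitening. This holds for every texture distribution, every well-conditioned scatter matrix in the space, and all but a vanishing fraction of source signatures. The dimension condition is also necessary. If $c<1$ and $d/m^2\to\varepsilon$, every method needs an SNR of at least $\sqrt c\,(1-\varepsilon)^{-1/4}$ in Gaussian noise, whereas ideal whitening needs $\sqrt c$.

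**Index Terms:** Model order selection, CES noise, linear covariance structure, random matrix theory, detection limits.

## I. Introduction

Counting the sources in a noisy record is the first step of most subspace methods. The large-dimensional problem is well understood for white Gaussian noise. A source produces an isolated sample eigenvalue when its SNR exceeds $\sqrt c$ [2], and a weaker source of unknown direction cannot be detected consistently [3]. Couillet [4] extended the eigenvalue analysis to robust estimators in white Complex Elliptically Symmetric (CES) noise. Unknown correlation requires a structural model. Whitening by an estimated Toeplitz matrix was analyzed in [5], and under long-range dependence in [6].

The closest work is that of Terreaux, Jay, Pascal and Ovarlez [1]. They show that Toeplitz-rectified scatter estimators are consistent in the presence of sources and textures, so that estimated whitening can replace ideal whitening. They assume summable correlations, summable source signatures, and a regularly varying texture tail of index greater than two. The required SNR is not quantified. Their conclusion raises the question of other structures, including block-Toeplitz noise.

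General linear covariance models go back to Anderson [7], and projection onto such a model is used in [8]. Source-counting rules for block-diagonal or banded noise appear in [9], [10]. For noise correlated along a declared graph, Farnè [11] shows that a factor at distance $o(N^{-1/2})$ from the noise model is undetectable. We know of no result that determines which noise models preserve the threshold $\sqrt c$. This paper answers that question for all linear models containing the identity.

**Contributions:**

1. The whitening guarantee of [1] is extended to every linear model with $o(m^2)$ parameters and every texture law, after at most $o(m)$ directions are set aside. The limits of the whitened eigenvalues are identified (Theorems 1 and 2).
2. A validation step recovers the information in the directions set aside. The resulting order estimator is strongly consistent above the threshold of ideal whitening (Theorem 3).
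3. For $c<1$, the regime of [1], **the Gaussian threshold $\sqrt c$ is attainable if and only if $d=o(m^2)$** (Theorem 4). No other feature of the model matters.

The main text outlines each argument. Complete proofs are in the Supplementary Material.

*Notations:* Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in decreasing order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Limits are taken as $m\to\infty$, and dependence on $m$ is suppressed. Constants in $O(\cdot)$ may depend on the fixed constants and distributions in the assumptions. An event holds *with high probability* (w.h.p.) if its probability is $1-O(m^{-2})$. Such an event holds almost surely (a.s.) for all large $m$.

## II. Model and Assumptions

We observe

$$
y_i=Ms_i+\sqrt{\tau_i}\,C^{1/2}x_i\in\mathbb C^m,\qquad 1\le i\le N. \tag{1}
$$

The matrices $C$ and $M\in\mathbb C^{m\times p}$ are deterministic. Sources, textures and speckle are taken from three independent infinite arrays.

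**Assumption 1 (Asymptotic regime).** $m/N\to c\in(0,\infty)$.

**Assumption 2 (Noise).**

1. $\operatorname{tr}C=m$ and $K^{-1}I\preceq C\preceq KI$ for a constant $K$.
2. The textures are i.i.d. with an arbitrary law on $(0,\infty)$. We write $\eta=\mathbb E[1/\tau]\in(0,\infty]$, with $1/\infty=0$.
3. The entries of the $x_i$ are i.i.d., centered and sub-Gaussian, with unit variance.

**Assumption 3 (Sources).** The order $p\ge0$ is fixed, $\|M\|\le K$, and the $s_i$ are i.i.d. $\mathcal{CN}(0,I_p)$.

Any source covariance is absorbed into $M$. The lower bound on $C$ is also used in the proofs of [1].

The noise model is a known real-linear space $\mathcal V$ of $m\times m$ Hermitian matrices, with $I\in\mathcal V$. Let $d=\dim\mathcal V$, and let $\mathcal P$ be the Frobenius-orthogonal projection onto $\mathcal V$. Define

$$
\mu=\|\mathcal P(C)-C\|+\|\mathcal P(MM^H)\|. \tag{2}
$$

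The first term vanishes when $C\in\mathcal V$. The second measures how much the sources resemble noise. Some restriction on it is unavoidable: if $MM^H\in\mathcal V$, then sources plus Gaussian noise are again, up to scale, noise from the model.

This restriction holds for most signatures. Let $B_1,\dots,B_d$ be an orthonormal basis of $\mathcal V$, and let $u$ be uniform on the unit sphere. Then

$$
\mathbb E\|\mathcal P(uu^H)\|_F^2
=\sum_k\frac{\operatorname{tr}B_k^2+(\operatorname{tr}B_k)^2}{m(m+1)}
=\frac{d+m}{m(m+1)}. \tag{3}
$$

## III. Order Selection with $o(m^2)$ Noise Parameters

Throughout this section, $d=o(m^2)$. Choose integers $r$, and define $\delta$, by

$$
\sqrt d+\log^3m\le r=o(m),\qquad \delta=(r/m)^{1/4}.
$$

The last $N_2=\lceil\sqrt{rm}\rceil=o(N)$ snapshots form batch 2. The first $N_1=N-N_2$ form batch 1. For $j=1,2$, set

$$
\hat R_j=\frac1{N_j}\sum_{i\in\text{batch }j}\frac{y_iy_i^H}{1+\|y_i\|^2/m},
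\qquad
\hat C_j=\frac{m\hat R_j}{\operatorname{tr}\hat R_j}. \tag{4}
$$

This is one Maronna-type iteration started at the identity. If any quantity in the procedure is undefined, we set $\hat p=0$. When $\mu\to0$, the proofs show that this a.s. happens only finitely often.

### A. Whitening Step

The analogue of Toeplitz rectification is $\tilde C=\mathcal P(\hat C_1)$. It need not be consistent. For example, if $\mathcal V$ leaves the first row free, each of the $m$ entries of that row keeps an error of order $N^{-1/2}$.

We locate such directions through

$$
\Lambda=\sum_{k=1}^dB_k^2,\qquad \operatorname{tr}\Lambda=d.
$$

Let $U\in\mathbb C^{m\times n}$ contain the orthonormal eigenvectors of $\Lambda$ with eigenvalues at most $r$, and let $U_\perp$ contain the others. Then $m-n\le d/r\le r$. This step resembles the removal of high-degree vertices from a random graph [12]. Put

$$
\check C=U^H\tilde CU,\qquad C_U=U^HCU.
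$$

**Theorem 1 (Consistency of $\check C$).** *Under Assumptions 1–3, w.h.p.,*

$$
\|\check C-C_U\|=O(\delta+\mu).
$$

*Proof outline.* Each linear functional of $\hat C_1$ concentrates, whatever the texture law. On the range of $U$, the relevant functionals have metric entropy $o(m)$. See Section S-A.

The whitened snapshots are $\check y_i=\check C^{-1/2}U^Hy_i$.

*Remark 1.* If $\mu\to0$, these snapshots are the images of $C_U^{-1/2}U^Hy_i$ under a common matrix $I+O(\delta+\mu)$. The equivariance argument of [1] therefore applies. Whenever they exist, Maronna's estimator and the trace-normalized Tyler estimator differ from their ideally whitened versions by a relative spectral error $O(\delta+\mu)$.

### B. Estimation of the Scatter Matrix

We use the sign covariance matrix [13], which is one Tyler iteration:

$$
\check\Sigma=\frac n{N_1}\sum_{i=1}^{N_1}\frac{\check y_i\check y_i^H}{\|\check y_i\|^2}.
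$$

Let $\hat V$ contain its $r$ leading orthonormal eigenvectors. Define $A=C_U^{-1/2}U^HM$ and $\theta_k=\sigma_k^2(A)$, with $\theta_{p+1}=0$. Finally, let

$$
\varphi(\alpha)=
\begin{cases}
(1+\alpha)(1+c/\alpha),&\alpha>\sqrt c,\\
(1+\sqrt c)^2,&0\le\alpha\le\sqrt c.
\end{cases}
$$

**Theorem 2 (Spectrum of $\check\Sigma$).** *Under Assumptions 1–3 with $\mu\to0$, the following statements hold a.s.*

*(a) If $\eta<\infty$, then $\lambda_k(\check\Sigma)-\varphi(\eta\theta_k)\to0$ for $k\le p+1$.*

*(b) If $\eta=\infty$, then $\limsup\lambda_{p+1}(\check\Sigma)\le(1+\sqrt c)^2$, and $\lambda_k(\check\Sigma)\to\infty$ whenever $\liminf\theta_k>0$.*

*(c) Along any subsequence, and for any unit vectors $z\in\mathbb C^p$, possibly depending on $m$ and on the data,*

$$
\hat V^HAz\to0\quad\Longrightarrow\quad\limsup\|Az\|^2\le\sqrt c/\eta.
$$

*Proof outline.* Normalization transfers the texture from the noise to the sources. The eigenvalues then follow by the finite-rank method of [14]. Part (c) compares the spectrum before and after one source direction is deleted. A related passage from eigenvalues to eigenvectors is used in [15]. See Section S-B.

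The same proof applies to ideal whitening, with $U=I$ and $\check C=C$. In that case $p$ eigenvalues stay separated from the bulk exactly when

$$
\liminf\lambda_p(M^HC^{-1}M)>\sqrt c/\eta. \tag{5}
$$

We regard (5) as void when $p=0$.

### C. Model Order Selection

Discarding $U_\perp$ can lower the SNR in two ways. A source may have energy in those directions, or those directions may help to cancel noise elsewhere. We recover both effects by forming

$$
H_1=U_\perp,\qquad
H_2=U\check C^{-1}U^H\tilde CU_\perp,\qquad
H_3=U\check C^{-1/2}\hat V.
$$

Let $E$ be an orthonormal basis of their joint column space. It has at most $3r$ columns and depends only on batch 1. We count sources in this space using batch 2:

$$
\Psi=E^H\bigl(\hat C_2-\mathcal P(\hat C_2)\bigr)E,
\qquad
\hat p=\#\{k:\lambda_k(\Psi)>t\}. \tag{6}
$$

Testing estimated eigenvectors on held-out data is a known device; see, e.g., [16].

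**Theorem 3 (Consistency of $\hat p$).** *Let $d=o(m^2)$. Suppose that Assumptions 1–3 and condition (5) hold, and that $\mu\to0$. For any deterministic threshold $t\to0$ with $\delta+\mu=o(t)$,*

$$
\hat p=p\quad\text{for all large }m,\text{ a.s.}
$$

*Proof outline.* Up to an error $O(\delta+\mu)$, the matrix $\Psi$ is a positive multiple of $E^HMM^HE$. A source combination missed by $H_1$ and $H_2$ loses no SNR when $U_\perp$ is discarded. By Theorem 2(c), it is then seen by $H_3$. See Section S-B.

*Remark 2.* Consider the set of unit vectors

$$
\mathcal U_0=\{u:\|\mathcal P(uu^H)\|\le\delta\}.
$$

The right side of (3) is at most $2\delta^4$, so $\mathcal U_0$ has uniform measure at least $1-2\delta^2$. If the column directions of $M$ lie in $\mathcal U_0$, then $\mu\le pK^2\delta$ for every $C\in\mathcal V$. The choice $t=\sqrt\delta$ then works without knowledge of $p$, $K$, the SNR or the texture law.

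## IV. Necessity of the Dimension Condition

A distribution-free method must in particular handle Gaussian noise, where $\tau\equiv1$ and $x_i\sim\mathcal{CN}(0,I)$. We now restrict attention to this case and allow any $d$.

Call a level $\theta>0$ *attainable* if, for every $K$, there are an estimator $\hat p$ and sets $\mathcal U$ of unit vectors, of uniform measure tending to one, such that $\mathbb P(\hat p=p)\to1$ for every fixed $p$ and every sequence $(C,M)$ satisfying:

- Assumptions 2 and 3, with $C\in\mathcal V$;
- the column directions of $M$ lie in $\mathcal U$;
- $\lambda_p(M^HC^{-1}M)\ge\theta$, if $p\ge1$.

Let $\theta^\star$ be the infimum of the attainable levels, with $\inf\emptyset=\infty$. This critical SNR refers to the worst noise matrix and to typical signatures.

**Theorem 4 (Characterization of the noise models).** *Let $c\in(0,1)$ and $\varepsilon=\limsup d/m^2$. For every sequence of spaces $\mathcal V\ni I$,*

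$$
\theta^\star\ge\frac{\sqrt c}{(1-\varepsilon)^{1/4}}, \tag{7}
$$

*where the right side is infinite if $\varepsilon=1$. The bound holds even if it is known that $p\in\{0,1\}$. Moreover,*

$$
\theta^\star=\sqrt c\quad\Longleftrightarrow\quad d=o(m^2).
$$

*Proof outline.* Sufficiency follows from Theorem 3 and Remark 2. For (7), we choose the noise matrix to cancel the traceless part of the projection of the source covariance on $\mathcal V$. We then bound the second moment of the likelihood ratio, as in [17]. The remaining perturbation is in general indefinite and of high rank. A comparison inequality (Lemma S-3) reduces it to a scalar overlap. See Section S-C.

## V. Examples and Comparisons

### A. Toeplitz and Block-Toeplitz Noise

Let $C$ be block-Toeplitz with $n_b\times n_b$ blocks of size $m_b=m/n_b$. Suppose that $n_b\to\infty$, however slowly, and that the norms of the lag blocks $C_k$ are dominated by a fixed summable sequence. Take $\mathcal V$ to be the Hermitian block-Toeplitz matrices with lags at most $b$, where $b\to\infty$ and $b=o(n_b)$. Then $d=(2b+1)m_b^2=o(m^2)$.

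The projection averages each retained block diagonal. For a unit vector $u$, each block of $\mathcal P(uu^H)$ has norm at most $1/(n_b-b)$, by Cauchy–Schwarz. Hence

$$
\mu\le2\sum_{k>b}\|C_k\|+pK^2\frac{2b+1}{n_b-b}\longrightarrow0
$$

for **all** signatures. Also, $\Lambda$ is diagonal with entries at most $m_b(2b+1)/(n_b-b)$, which is eventually below $r$. We may therefore take $U=I$, and Theorem 1 gives $\|\check C-C\|\to0$ a.s.

The case $m_b=1$ contains the setting of [1], without its texture-tail and signature-summability conditions. The general case answers its block-Toeplitz question.

### B. Prescribed Correlation Patterns

Suppose that $C$ is supported on a known symmetric set of $d=o(m^2)$ entries. If the entries of $M$ are $O(m^{-1/2})$, as for steering vectors, then $\mu=O(\sqrt d/m)$. Theorem 3 thus covers banded and block-diagonal noise of any width $o(m)$. It also allows $o(m)$ designated sensors to be correlated with all the others.

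In contrast, two mutually uncorrelated subarrays with unrestricted internal correlations, as in [9], give $\varepsilon\ge1/2$. For $c<1$, Theorem 4 yields $\theta^\star\ge2^{1/4}\sqrt c$.

### C. General Arrays and Clutter

Suppose we know only that $C_{ij}$ depends on the difference between the positions of sensors $i$ and $j$. Then $d$ is the size of the difference co-array. For $c<1$, the threshold $\sqrt c$ is attainable exactly when this co-array has $o(m^2)$ elements.

Adding arbitrary clutter in a known subspace of dimension $o(m)$ adds $o(m^2)$ parameters and does not change this conclusion.

## VI. Conclusion

The guarantee of ideal whitening extends from Toeplitz noise to every linear model with $o(m^2)$ parameters, with no condition on the texture law. For $c<1$, no larger model permits the same guarantee.

The results are asymptotic, and no finite-sample performance is claimed. The exact value of $\theta^\star$ for $0<\varepsilon<1$, and the converse for $c\ge1$, are not determined here.

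---

# Supplementary Material

Besides the Hoeffding and Bernstein inequalities and concentration on the sphere, we use the following published results. The symbol $k_0$ denotes a positive constant.

**(F1) Hanson–Wright inequality** [19, Sec. 6.2]. If $x$ has independent, centered, unit-variance, uniformly sub-Gaussian entries, then

$$
\mathbb P(|x^HBx-\operatorname{tr}B|>t)\le2\exp\left[-k_0\min\left(\frac{t^2}{\|B\|_F^2},\frac t{\|B\|}\right)\right].
$$

The decoupling proof covers complex entries, each viewed as a vector in $\mathbb R^2$.

**(F2) Gaussian matrix bound** [20, Thm. 1.2 and (1.11)]. Let $D_k$ be Hermitian $n\times n$ matrices and $g_k$ independent standard real Gaussians. Put $\sigma^2=\|\sum_kD_k^2\|$ and $v^2=\sup_{\|H\|_F\le1}\sum_k|\operatorname{tr}D_kH|^2$. Then

$$
\mathbb E\Bigl\|\sum_kg_kD_k\Bigr\|=O(\sigma+v\log^{3/2}n).
$$

**(F3) Sudakov's inequality** [19, Sec. 7.4]. If a finite subset $\mathcal T_0$ of a Euclidean space is $\delta$-separated and $g$ is standard Gaussian, then

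$$
\mathbb E\max_{B\in\mathcal T_0}\langle g,B\rangle\ge k_0\delta\sqrt{\log|\mathcal T_0|}.
$$

**(F4) Marčenko–Pastur limits.** Let $X=[x_1,\dots,x_{N_1}]$. Almost surely, the spectral distribution of $XX^H/N_1$ converges to the Marčenko–Pastur law of ratio $c$, and its norm tends to $(1+\sqrt c)^2$ [21]. Let $T$ be a deterministic orthogonal projector of rank $m-o(m)$, and $a$ a deterministic unit vector in its range. Then the spectral measure of $TXX^HT/N_1$ at $a$ converges a.s. to the same law. This is a special case of [22, Thm. 1].

We also use that the unit sphere of $\mathbb C^k$ has a $1/4$-net with at most $9^{2k}$ points. On such a net, $\|H\|\le2\max_v|v^HHv|$ for every Hermitian $H$.

## S-A. Proof of Theorem 1

**Lemma S-1.** *For $j=1,2$, there is a random scalar $\gamma_j$, lying w.h.p. between two positive constants, such that*

$$
\mathcal E_j=\hat C_j-C-\gamma_jMM^H
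$$

*has the following property. Let $\log m\le L=O(N_j)$. For any deterministic family of at most $e^L$ Hermitian matrices with $\|B\|_F\le1$, w.h.p.,*

$$
\max_B|\operatorname{tr}B\mathcal E_j|=O\bigl(\sqrt{L/N_j}\bigr).
$$

*Proof.* Put $w_i=(1+\|y_i\|^2/m)^{-1}$, and let

$$
\rho=\frac{\operatorname{tr}\hat R_j}m=1-\frac1{N_j}\sum_iw_i,
\qquad
\beta=\mathbb E\frac1{1+\tau}\in(0,1).
$$

For a given $B$, set $B_0=B-m^{-1}\operatorname{tr}(BC)I$. Then $\operatorname{tr}B_0C=0$, $\|B_0\|_F\le1+K$ and $\|B_0-B\|\le K/\sqrt m$. Furthermore,

$$
\operatorname{tr}B(\hat R_j-\rho C)=\operatorname{tr}B_0\hat R_j.
$$

This is an average of independent copies of $f=q/h$, where

$$
q=\frac{y^HB_0y}{1+\tau},\qquad h=\frac{1+\|y\|^2/m}{1+\tau}.
$$

Condition on $\tau$. The vector $y/\sqrt{1+\tau}$ is the image of $(s,x)$ under a matrix whose norm is bounded uniformly in $\tau$. We have

$$
\mathbb E[q\mid\tau]=\frac{\operatorname{tr}B_0MM^H}{1+\tau}=O(1),
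\qquad
\mathbb E[h\mid\tau]=1+O(1/m).
$$

By (F1), uniformly in $\tau$, the variable $q$ has bounded sub-exponential norm, $\mathbb E(h-1)^2=O(1/m)$, and $\mathbb P(h<1/2)\le2e^{-k_0m}$.

Since $|f|\le m\|B_0\|$ always,

$$
|f|\le2|q|+m\|B_0\|\mathbf 1_{\{h<1/2\}}.
$$

Thus $f$ also has bounded sub-exponential norm. From $f-q=f(1-h)$ and Cauchy–Schwarz,

$$
\mathbb Ef=\beta\operatorname{tr}BMM^H+O(m^{-1/2}).
$$

Likewise, $w-(1+\tau)^{-1}=w(1-h)$ gives $\mathbb Ew\to\beta$. Hoeffding's inequality yields $(1-\beta)/2\le\rho\le1$ w.h.p.

Take $\gamma_j=\beta/\rho$. Bernstein's inequality and a union bound show that w.h.p. all the averages are within $O(\sqrt{L/N_j})$ of their means. The bias $O(m^{-1/2})$ is absorbed because $N_j=O(m)$. Dividing by $\rho$ completes the proof. ∎

Let $E_0$ be deterministic, with $k=O(N_j)$ orthonormal columns. Apply the lemma to $vv^H$ and $\mathcal P(vv^H)$, with $v$ in a net of the unit sphere of its range. Since $\mathcal P$ is self-adjoint, w.h.p.,

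$$
\|E_0^H\mathcal E_jE_0\|+\|E_0^H\mathcal P(\mathcal E_j)E_0\|
=O\left(\sqrt{\frac{k+\log m}{N_j}}\right). \tag{S1}
$$

By (2), we also have w.h.p.

$$
\|\tilde C-C-\mathcal P(\mathcal E_1)\|=O(\mu). \tag{S2}
$$

It remains to prove that $\|U^H\mathcal P(\mathcal E_1)U\|=O(\delta)$.

*Step 1: entropy bound.* Let $G=\sum_kg_kB_k$, and apply (F2) to $D_k=U^HB_kU$. Since $\sum_kD_k^2\preceq U^H\Lambda U$, we have $\sigma^2\le r$. Bessel's inequality bounds the other parameter in (F2) by one. Hence $\mathbb E\|U^HGU\|=O(\sqrt r)$.

Let $\mathcal T$ consist of the matrices $\mathcal P(vv^H)$, with $v$ in a $1/4$-net of the unit sphere of the range of $U$. Let $\mathcal T_0$ be a maximal $\delta$-separated subset of $\mathcal T$ in Frobenius norm. Since $\operatorname{tr}G\mathcal P(vv^H)=v^HGv$, (F3) gives

$$
\log|\mathcal T_0|=O(r/\delta^2)=O(m\delta^2).
$$

*Step 2: union bounds.* Write each $B\in\mathcal T$ as $B'+\delta B''$, with $B'\in\mathcal T_0$ and $\|B''\|_F\le1$. Apply Lemma S-1 to the matrices $B'$ with $L$ of order $m\delta^2$, and to the matrices $B''$ with $L$ of order $m$. W.h.p.,

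$$
\|U^H\mathcal P(\mathcal E_1)U\|
\le2\max_{B\in\mathcal T}|\operatorname{tr}B\mathcal E_1|=O(\delta).
$$

Together with (S2), this proves Theorem 1. ∎

## S-B. Proofs of Theorems 2 and 3

Define

$$
Q=C_U^{-1/2}U^HC^{1/2},\qquad
W=\frac{QX}{\sqrt{N_1}},\qquad
\xi_i=\frac{s_i}{\sqrt{\tau_i}},\qquad
\Xi=\frac{[\xi_1,\dots,\xi_{N_1}]}{\sqrt{N_1}}.
$$

Here $QQ^H=I_n$, so $Q^HQ$ is a projector of rank $m-o(m)$. By (F4) and interlacing, $WW^H$ has the Marčenko–Pastur limit, and $\sigma_k(W)\to1+\sqrt c$ a.s. for each fixed $k$.

By unitary invariance, $\xi_i\mathbf 1_{\{\|\xi_i\|\le\kappa\}}$ is centered with covariance $\eta_\kappa I_p$. As $\kappa\to\infty$, $\eta_\kappa$ increases to $\eta$.

**Lemma S-2.** *If $\eta<\infty$, then a.s., for $k\le p+1$ and uniformly over $p\times p$ matrices $J$ with $\|J\|\le1$,*

$$
\sigma_k^2(W+AJ\Xi)-\varphi\bigl(\eta\,\sigma_k^2(AJ)\bigr)\to0.
$$

*Proof.* Truncation at $\kappa$ changes $\Xi$ by a matrix whose squared Frobenius norm tends a.s. to $p(\eta-\eta_\kappa)$. By Weyl's inequality and continuity of $\varphi$, it suffices to treat bounded $\xi_i$.

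Fix a rational $\alpha>\sqrt c$, and put $\zeta=\sqrt{\varphi(\alpha)}>1+\sqrt c$. The matrix

$$
\mathcal R=\begin{pmatrix}\zeta I&-W\\-W^H&\zeta I\end{pmatrix}^{-1}
$$

is eventually positive definite and bounded. Its diagonal blocks are $\zeta(\zeta^2I-WW^H)^{-1}$ and $\zeta(\zeta^2I-W^HW)^{-1}$.

The integral of $(\zeta^2-\lambda)^{-1}$ against the Marčenko–Pastur law is $1/(\alpha+c)$. Consequently,

$$
\frac1{N_1}\operatorname{tr}(\zeta^2I-W^HW)^{-1}
\to\frac c{\alpha+c}+\frac{1-c}{\zeta^2}=\frac1{1+\alpha}.
$$

With $D=\operatorname{diag}(A,\Xi^H)$, we obtain a.s.

$$
D^H\mathcal RD-\operatorname{diag}\left(\frac{\zeta A^HA}{\alpha+c},\frac{\zeta\eta I_p}{1+\alpha}\right)\to0. \tag{S3}
$$

The upper block follows from (F4), with $T=Q^HQ$, and polarization. For the other blocks, condition on $X$, which is independent of $\Xi$. The lower block follows from (F1), and the off-diagonal blocks from Hoeffding's inequality. Both bounds have exponentially small failure probabilities.

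Let $\mathcal J=\begin{pmatrix}0&J\\J^H&0\end{pmatrix}$. The number of singular values of $W+AJ\Xi$ above $\zeta$ is the number of positive eigenvalues of $D\mathcal JD^H-\mathcal R^{-1}$. By congruence with $\mathcal R^{1/2}$, this equals the number of eigenvalues of $\mathcal JD^H\mathcal RD$ above one. By (S3), these $2p$ eigenvalues are

$$
\pm\sqrt{\eta/\alpha}\,\sigma_k(AJ)+o(1),\qquad k\le p,
$$

uniformly in $J$. This holds simultaneously for all rational $\alpha>\sqrt c$, and so locates the singular values above the bulk edge. The remaining lower bound is $\sigma_k(W+AJ\Xi)\ge\sigma_{k+p}(W)\to1+\sqrt c$. ∎

### S-B.1 Proof of Theorem 2

By Theorem 1, $F=\check C^{-1/2}C_U^{1/2}$ satisfies $\|F-I\|\to0$ a.s. Set $\bar y_i=A\xi_i+Qx_i$. Then

$$
\check\Sigma=ZZ^H,\qquad
Z=F(W+A\Xi)\Omega,\qquad
\Omega=\operatorname{diag}\left(\frac{\sqrt n}{\|F\bar y_i\|}\right).
$$

By (F1) and a union bound, $\|Qx_i\|^2/n\to1$ uniformly in $i$, a.s. The same holds after projecting $Qx_i$ orthogonally to the range of $A$.

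*Case $\eta<\infty$.* Integrability gives $\max_{i\le N_1}\|\xi_i\|^2=o(N)$ and $\Xi\Xi^H\to\eta I_p$ a.s. Thus $\|\Omega-I\|\to0$ and $\|Z-W-A\Xi\|\to0$. Lemma S-2 with $J=I$ proves (a).

For (c), take $J=I-zz^H$ and put $\theta'_k=\sigma_k^2(AJ)$. Let $V_1,V_2$ contain the $p$ leading left and right singular vectors of $Z$, with $V_1$ formed from columns of $\hat V$. Ky Fan's variational formula gives

$$
\sum_{k\le p}\sigma_k(Z)=\operatorname{Re}\operatorname{tr}V_1^HZV_2
\le\sum_{k\le p}\sigma_k(W+AJ\Xi)+\|\hat V^HAz\|\,\|\Xi\|+o(1).
$$

If $\hat V^HAz\to0$, Lemma S-2 therefore implies

$$
\sum_{k\le p}\left(\sqrt{\varphi(\eta\theta_k)}-\sqrt{\varphi(\eta\theta'_k)}\right)\le o(1). \tag{S4}
$$

Now $AJA^H=AA^H-Azz^HA^H$. Interlacing and comparison of traces give

$$
\theta_{k+1}\le\theta'_k\le\theta_k,\qquad
\sum_{k\le p}(\theta_k-\theta'_k)=\|Az\|^2.
$$

The intervals $[\eta\theta'_k,\eta\theta_k]$ thus have disjoint interiors and total length $\eta\|Az\|^2$. They lie in a bounded subset of $[0,\infty)$. Since $\varphi$ is continuous and strictly increasing beyond $\sqrt c$, (S4) forces their total length beyond $\sqrt c$ to vanish. Hence $\limsup\eta\|Az\|^2\le\sqrt c$.

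*Case $\eta=\infty$.* Projecting $\bar y_i$ orthogonally to the range of $A$ shows that $\|\Omega\|\le1+o(1)$. For fixed $\kappa$, we have $\Omega_{ii}\to1$ uniformly over the indices with $\|\xi_i\|\le\kappa$. It follows that $\liminf\sigma_p^2(\Xi\Omega)\ge\eta_\kappa$ for every integer $\kappa$, so $\sigma_p(\Xi\Omega)\to\infty$.

Weyl's inequalities give

$$
\sigma_{p+1}(Z)\le\|FW\Omega\|\le1+\sqrt c+o(1),
\qquad
\sigma_k(Z)\ge\sigma_k(FA)\sigma_p(\Xi\Omega)-O(1).
$$

This proves (b). Since eventually $r\ge p$,

$$
\|(I-\hat V\hat V^H)FA\|\,\sigma_p(\Xi\Omega)
\le\sigma_{p+1}(Z)+\|FW\Omega\|=O(1).
$$

Therefore $\|(I-\hat V\hat V^H)A\|\to0$, which proves (c). ∎

### S-B.2 Proof of Theorem 3

Condition on batch 1, and apply (S1) to batch 2 with $E_0=E$. Since $\sqrt{r/N_2}\le\delta$, w.h.p.,

$$
\|\Psi-\gamma_2E^HMM^HE\|=O(\delta+\mu).
$$

As $\delta+\mu=o(t)$, we have $\hat p\le p$ eventually, a.s. For the reverse inequality, it suffices to show that $\liminf\sigma_p(E^HM)>0$ a.s. when $p\ge1$.

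We first record two consequences of (S1) and (S2). Taking $E_0=I$ gives $\|\tilde C\|=O(1)$. Next, take the deterministic space spanned by the columns of $U_\perp$ and $UC_U^{-1}U^HM$. Its dimension is at most $r+p$, so a.s.

$$
\|U_\perp^H(\tilde C-C)UC_U^{-1}U^HM\|\to0. \tag{S5}
$$

Fix an outcome on which these statements and Theorems 1 and 2 hold. Suppose that $E^HMz\to0$ along a subsequence, for unit vectors $z$. Put

$$
a=Mz,\qquad b=UC_U^{-1}U^Ha.
$$

Each $H_j$ is bounded and has its range in that of $E$. Hence $H_j^Ha\to0$ for $j=1,2,3$.

For $j=1$, this says $U_\perp^Ha\to0$. For $j=2$, Theorem 1 and (S5) give

$$
U_\perp^HCb=H_2^Ha+o(1)\to0.
$$

By definition of $b$, we also have $U^H(a-Cb)=0$. Thus $a-Cb\to0$, and

$$
a^HC^{-1}a=a^Hb+o(1)=\|Az\|^2+o(1).
$$

For $j=3$, we get $\hat V^HFAz\to0$, and therefore $\hat V^HAz\to0$. Theorem 2(c) now gives

$$
\limsup z^HM^HC^{-1}Mz\le\sqrt c/\eta
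$$

along the subsequence. This contradicts (5). ∎

## S-C. Proof of Theorem 4

For Hermitian $\Delta$ with $\|\Delta\|<1$, let $\mathcal L_\Delta$ be the likelihood ratio of $N$ samples from $\mathcal{CN}(0,I+\Delta)$ against $\mathcal{CN}(0,I)$. Write $\mathbb P_0,\mathbb E_0$ for the latter model. With $\Sigma=I+\Delta$ and $\Sigma'=I+\Delta'$, Gaussian integration gives

$$
\mathbb E_0[\mathcal L_\Delta\mathcal L_{\Delta'}]
=\det\bigl(\Sigma(\Sigma^{-1}+\Sigma'^{-1}-I)\Sigma'\bigr)^{-N}
=\det(I-\Delta\Delta')^{-N}. \tag{S6}
$$

This identity is standard. In [18], its real analogue is bounded by expanding the log-determinant with a remainder. The next lemma avoids that remainder.

**Lemma S-3 (Determinant–trace comparison).** *Let $\Delta,\Delta'$ be i.i.d. random Hermitian matrices with $\|\Delta\|_F\le b<1$. Then*

$$
\mathbb E\det(I-\Delta\Delta')^{-N}\le\mathbb E(1-\operatorname{tr}\Delta\Delta')^{-N}.
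$$

*Proof.* Put $H=\Delta\Delta'$, whose nuclear norm is at most $b^2$. For a permutation $\pi\in S_k$, let $\#\pi$ be its number of cycles. Let $\Pi_\pi$ be the unitary operator that permutes the factors of $(\mathbb C^m)^{\otimes k}$ accordingly.

The quantity $\operatorname{tr}(\Pi_\pi H^{\otimes k})$ is the product of $\operatorname{tr}H^j$ over the cycle lengths $j$ of $\pi$. Its modulus is at most $b^{2k}$. The exponential formula for permutations yields

$$
\det(I-H)^{-N}
=\exp\left(N\sum_{j\ge1}\frac{\operatorname{tr}H^j}{j}\right)
=\sum_{k\ge0}\frac1{k!}\sum_{\pi\in S_k}N^{\#\pi}\operatorname{tr}(\Pi_\pi H^{\otimes k}).
$$

The series converges absolutely and uniformly, because

$$
\sum_{\pi\in S_k}N^{\#\pi}=(N)_k:=N(N+1)\cdots(N+k-1).
$$

Set $T_k=\mathbb E\Delta^{\otimes k}$, which is Hermitian. By independence, $\mathbb EH^{\otimes k}=T_k^2\succeq0$. Since $\Pi_\pi$ is unitary,

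$$
\bigl|\mathbb E\operatorname{tr}(\Pi_\pi H^{\otimes k})\bigr|
=|\operatorname{tr}(\Pi_\pi T_k^2)|
\le\operatorname{tr}T_k^2=\mathbb E(\operatorname{tr}H)^k.
$$

Summing, and using $\sum_k(N)_kx^k/k!=(1-x)^{-N}$ for $|x|<1$, proves the lemma. ∎

Pass to a subsequence on which $d/m^2\to\varepsilon$. Suppose that a level $\theta$ below the right side of (7) is attainable. Choose $\theta_1>\theta$ such that

$$
\theta_1^2\sqrt{1-\varepsilon}<c,
\qquad\text{and set}\qquad
\ell=\frac{\theta_1}{1+\varepsilon\theta_1}\le\theta_1. \tag{S7}
$$

Since $\sqrt\varepsilon-\varepsilon\le1-\varepsilon\le(1-\varepsilon)^{1/4}$, we have $\theta_1(\sqrt\varepsilon-\varepsilon)<1$. Equivalently, $\ell\sqrt\varepsilon<1$.

*Step 1: the alternatives.* For a unit vector $u$, define

$$
P_u=\mathcal P(uu^H)-I/m,\qquad R_u=uu^H-P_u,\qquad e_u=\|P_u\|_F^2.
$$

The matrix $P_u$ is the orthogonal projection of $uu^H$ onto the traceless part of $\mathcal V$. Consequently, for every unit vector $v$,

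$$
u^HP_uu=e_u,\quad
\|R_u\|_F^2=1-e_u,\quad
\operatorname{tr}R_u=1,\quad
\operatorname{tr}R_uR_v=v^HR_uv. \tag{S8}
$$

For uniform $u$, (3) gives $\mathbb Ee_u\to\varepsilon$. The function $u\mapsto e_u$ is 4-Lipschitz. By concentration on the sphere, $e_u\to\varepsilon$ uniformly on sets $\mathcal G_0$ of measure tending to one.

For $u\in\mathcal G_0$, consider the noise matrix and signature

$$
C_u=I-\ell P_u\in\mathcal V,\qquad a_u=\sqrt\ell\,u.
$$

We have $\operatorname{tr}C_u=m$ and $\|C_u-I\|\le\ell\sqrt{e_u}\to\ell\sqrt\varepsilon<1$. Thus Assumptions 2 and 3 hold for a fixed $K$ and all large $m$. By Cauchy–Schwarz, the SNR satisfies

$$
a_u^HC_u^{-1}a_u\ge\frac\ell{u^HC_uu}
=\frac\ell{1-\ell e_u}\longrightarrow\theta_1>\theta.
$$

The observation covariance is $C_u+a_ua_u^H=I+\ell R_u$.

Let $\hat p$ and $\mathcal U$ be supplied by attainability for this $K$. Put $\mathcal G=\mathcal G_0\cap\mathcal U$, whose measure tends to one. Let $\mathbb P_1$ be the mixture of these alternatives, with $u$ uniform on $\mathcal G$. Consistency along every admissible sequence implies uniform consistency over $\mathcal G$. Therefore

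$$
\mathbb P_0(\hat p=1)\to0,\qquad \mathbb P_1(\hat p=1)\to1. \tag{S9}
$$

*Step 2: the second moment.* Put $B_u=(N/m)\ell^2R_u$. By (S7) and (S8), there is $b<1$ such that, for large $m$ and all $u\in\mathcal G$,

$$
\|\ell R_u\|_F\le b,\qquad \|B_u\|_F\le b.
$$

Let $u,v$ be independent and uniform on $\mathcal G$. Equations (S6) and (S8), together with Lemma S-3, give

$$
\mathbb E_0\left(\frac{d\mathbb P_1}{d\mathbb P_0}\right)^2
\le\mathbb E(1-\ell^2v^HR_uv)^{-N}
\le\mathbb E(1-v^HB_uv)^{-m}.
$$

The second inequality is Bernoulli's inequality $(1-x)^{N/m}\ge1-Nx/m$, which applies because $N\ge m$.

The last integrand is positive on the whole sphere. We may therefore let $v$ be uniform on the sphere, at the cost of a factor at most two. For $H\succ0$, integrating $e^{-y^HHy}$ in polar coordinates gives $\mathbb E_v(v^HHv)^{-m}=1/\det H$. Hence

$$
\mathbb E_0\left(\frac{d\mathbb P_1}{d\mathbb P_0}\right)^2
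\le2\sup_{u\in\mathcal G}\det(I-B_u)^{-1}
\le2\exp\left(\frac{N\ell^2}m+\frac{b^2}{1-b}\right)=O(1).
$$

Here we used $\operatorname{tr}R_u=1$ and $-\log(1-x)\le x+x^2/(1-b)$ for $|x|\le b$.

*Step 3: conclusion.* Cauchy–Schwarz gives

$$
\mathbb P_1(\hat p=1)=O\bigl(\mathbb P_0(\hat p=1)^{1/2}\bigr),
$$

which contradicts (S9). This proves (7), using only $p\in\{0,1\}$.

If $d\ne o(m^2)$, then $\varepsilon>0$ and (7) gives $\theta^\star>\sqrt c$. If $d=o(m^2)$, Theorem 3 and Remark 2, with $\eta=1$, show that every $\theta>\sqrt c$ is attainable. Together with (7), this gives $\theta^\star=\sqrt c$. ∎
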